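\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Spx}{\mathcal{S}_B}
\newcommand{\wh}{\widehat}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Multi-task Averaging of Kernel Mean Embeddings:\\ An Elementary Proof via the Triangle Inequality}
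\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In personalized federated learning, an agent must decide how much weight to give to the data of each other agent. Fermanian, Le Bars and Bellet (2026) choose these weights by Q-aggregation of kernel mean embeddings. Their main theorem says that the resulting mixture matches the bias-variance bound of every group of collaborators, with leading constant one and a remainder governed by the effective dimension. Its proof rests on an oracle inequality of Blanchard, Fermanian and Marienwald. We give a short proof from first principles, for the same algorithm. The penalty of the algorithm is built from a random norm, and the triangle inequality for that norm reduces the analysis to one scalar tail bound and a second-moment computation. Both are proved in full. The constants are explicit, one term loses a logarithmic factor, and the guarantee for random Fourier features follows as well.
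\end{abstract}

\section{Introduction}

An agent with few observations can lower the variance of its model by borrowing data from other agents, at the price of a bias when their distributions differ from its own. \citet{flb} balance these effects by training on a mixture of all the empirical distributions. The mixture is chosen to be close to the target distribution in \emph{Maximum Mean Discrepancy} (MMD), by applying the Q-aggregation method of \citet{bfm} to the agents' \emph{Kernel Mean Embeddings} (KMEs).

Their main result \citep[Theorem~4.4]{flb} bounds the mean squared MMD of this mixture. The only proof we know has two stages. It first imports an oracle inequality, adapted from Eq.~(90) on page~62 of \citet{bfm}, which carries all the probabilistic work. It then evaluates that inequality at optimized shrinkage weights. In this work we replace both stages. More specifically:

\begin{itemize}
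\item We prove a simple oracle inequality directly (Proposition~\ref{prop:oracle}). The obstacle is that the penalty evaluates an empirical covariance in directions computed from the same sample. One triangle inequality moves this dependence into a single term, common to all agents, of which only the mean is needed. We use no concentration inequality for vectors, U-statistics or covariances, and we never show that the penalty is close to a population counterpart.

\item We deduce the main theorem (Theorem~\ref{thm:main}) without optimizing any weights. It is enough to compare the algorithm with local training and with plain pooling.

\item The same two steps give the guarantee for \emph{random Fourier features} \citep[Theorem~5.2]{flb}, with one of its error terms removed (Theorem~\ref{thm:rff}).
\end{itemize}

The entire proof of the main theorem is in Appendices~\ref{app:oracle} and~\ref{app:main}. It uses only the inequalities of Markov and Cauchy--Schwarz, and the bound $e^{x-x^2}\le 1+x$ for $|x|\le 1/2$.

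\section{Preliminaries}

\textbf{Notations.} We write $\Spx$ for the set of probability vectors in $\R^B$ and $a\vee b$ for $\max(a,b)$. Hilbert spaces are real and separable, and all maps and minimizers are taken measurable.

\subsection{Setting and Objective}\label{sec:setting}

There are $B\ge2$ agents holding independent samples. Agent $k$ has $n_k$ i.i.d.\ vectors $\Phi^{(k)}_i$ in a Hilbert space $\cH$, of norm at most $M$, with mean $\mu_k$, covariance operator $\Sigma_k$ and empirical mean $\wh\mu_k$. The target is agent~$1$, for which we abbreviate
\[
n:=n_1\ge2,\qquad T:=\tr\Sigma_1,\qquad \lambda:=\|\Sigma_1\|_{op},\qquad u_0:=2\log(Bn).
\]
Its effective dimension is $d_1^e:=T/\lambda$, so that $T/\sqrt{d^e_1}=\sqrt{\lambda T}$ (read as $0$ if $T=0$). Its unbiased empirical covariance $\wh\Sigma_1$ is given by
\[
\ip{v}{\wh\Sigma_1v}=\frac1{n-1}\sum_{i=1}^n\ip{v}{\Phi_i^{(1)}-\wh\mu_1}^2 .
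\]
The error made by estimating $\mu_1$ from sample $k$, and its mean square, are
\[
a_k:=\wh\mu_k-\mu_1,\qquad r_k^2:=\E\|a_k\|^2=\|\mu_k-\mu_1\|^2+\frac{\tr\Sigma_k}{n_k}.
\]
In particular $r_1=\sqrt{T/n}$. The objective is to find weights $\omega\in\Spx$ with a small loss
\[
L(\omega):=\Big\|\sum_{k=1}^B\omega_k\wh\mu_k-\mu_1\Big\|^2=\Big\|\sum_{k=1}^B\omega_ka_k\Big\|^2 .
\]

\subsection{Kernel Mean Embeddings}\label{sec:kme}

In the kernel setting, agent $k$ observes i.i.d.\ points $Z_i^{(k)}\sim\PP_k$, with empirical distribution $\wh\PP_k$. The space $\cH$ is the reproducing kernel Hilbert space of a kernel $\kappa$, and $\Phi_i^{(k)}=\kappa(Z_i^{(k)},\cdot)$. Then $\mu_k$ is the KME of $\PP_k$, and the MMD is the distance between KMEs \citep{gretton}. The mixture $\wh\PP(\omega):=\sum_k\omega_k\wh\PP_k$ therefore satisfies $\MMD^2(\wh\PP(\omega),\PP_1)=L(\omega)$.

\section{Related Work}

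\textbf{Multiple mean estimation.} The estimator studied here, and its interpretation as the minimizer of an upper confidence bound on the risk, are due to \citet{bfm}, following \citet{mfb}. The application to federated learning is due to \citet{flb}. From the latter we take the comparison of covariance traces in Eq.~\eqref{eq:trace}, the passage to excess risk, and the scheme for comparing a kernel with its random features. We prove each of these where it is used.

The oracle inequality of \citet{bfm}, as restated in \citet[Theorem~F.1]{flb}, is finer than Proposition~\ref{prop:oracle} in one respect: it records the position of each $\mu_k-\mu_1$ and $\Sigma_k$ relative to $\Sigma_1$. The main theorem makes no use of that information. Our comparison is with this restatement, and we claim no priority for individual estimates that may also occur in the supplement of \citet{bfm}.

\medskip
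\noindent\textbf{Aggregation and empirical Bernstein bounds.} Comparing a penalized quadratic criterion at two points, and bounding a linear error at the vertices of the simplex, is standard in Q-aggregation \citep{drz,lr,bellec}. Lemma~\ref{lem:tail} is the scalar empirical Bernstein inequality \citep{ams,mp}, with worse constants. Its short proof is also of a known type: it combines an elementary inequality used by \citet{cms} with a union bound over a grid, as in \citet{mgg}. The orthogonality in Lemma~\ref{lem:moments} is the classical one for degenerate U-statistics \citep{hoeffding}. Our contribution is to show that these tools suffice.

\section{Q-Aggregation as Penalization by a Norm}

This section states the results for exact KMEs. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Comparing with Fixed Weights}

Given $C_Q,C_P>0$, define for $v\in\cH$
\begin{equation}\label{eq:N}
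N(v):=\frac{C_Q}{\sqrt n}\ip{v}{\wh\Sigma_1v}^{1/2}+\frac{C_PM}{n}\|v\| .
\end{equation}
Since $\wh\Sigma_1$ is positive semidefinite, $N$ is a norm. It depends only on the sample of agent~$1$. The Q-aggregation method \citep[Algorithm~1]{flb} returns a minimizer $\wh\omega$ over $\Spx$ of
\begin{equation}\label{eq:F}
F(\omega):=\Big\|\sum_{k=1}^B\omega_k\wh\mu_k-\wh\mu_1\Big\|^2+2\omega_1\frac{\tr\wh\Sigma_1}{n}+\sum_{k=2}^B\omega_kN(\wh\mu_k-\wh\mu_1).
\end{equation}
The last sum is exactly the penalty $C_Q\wh Q_1(\omega)+C_P\wh P_1(\omega)$ of that algorithm.

\begin{proposition}\label{prop:oracle}
In the setting of Section~\ref{sec:setting}, let $C_Q^2,C_P\ge128u_0$. Then every deterministic $\omega\in\Spx$ satisfies
\begin{equation}\label{eq:oracle}
\E L(\wh\omega)\le \E L(\omega)+\rho\, b(\omega)+\frac{M^2}{n^3},
\end{equation}
where
\[
\rho:=C_Q\sqrt{\frac\lambda n}+\frac{M(3C_Q+C_P)}{n},\qquad b(\omega):=3r_1+\sum_{k=2}^B\omega_kr_k .
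\]
\end{proposition}

The penalty of agent $k$ has to compensate for the cross term $2\ip{a_k}{a_1}$. The quantity $N(a_k)$ does so by a scalar argument, because $a_k$ is independent of the target sample. The algorithm can only compute $N(a_k-a_1)$, but the two differ by at most $N(a_1)$, whatever $k$ is.

\subsection{Adapting to the Best Group of Agents}

For a set $V$ of agents containing agent~$1$, let
\[
\Delta_V:=\max_{k\in V}\MMD(\PP_1,\PP_k),\qquad n_V:=\sum_{k\in V}n_k,\qquad q_V:=\sqrt{\frac{|V|-1}{n_V}}\vee\frac1{\sqrt n},
\]
and define the remainder
\begin{equation}\label{eq:eps}
\varepsilon_V:=\frac{u_0}{\sqrt n}\,q_V\Big(\frac{\tr\Sigma_1}{\sqrt{d_1^e}}\vee\frac1{\sqrt n}\Big).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\kappa$ be a kernel such that $\kappa(z,z)$ is a constant at most $1$. Let $\wh\omega$ minimize \eqref{eq:F} with $M=1$ and $C_Q^2,C_P\ge128u_0$, and put $K:=(C_Q^2\vee C_P)/u_0$. Then, for every set $V$ containing agent~$1$,
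\begin{equation}\label{eq:main}
\E\big[\MMD^2(\wh\PP(\wh\omega),\PP_1)\big]\le\Big[\Delta_V^2+\frac{\tr\Sigma_1+2\Delta_V}{n_V}\Big]+51K\varepsilon_V .
\end{equation}
\end{theorem}

\noindent\textbf{Discussion.} For $C_Q^2$ and $C_P$ of order $u_0$, the factor $51K$ is an absolute constant, and \eqref{eq:main} gives Theorem~4.4 of \citet{flb}. It is slightly sharper, since that theorem has $u_0/\sqrt n$ in place of $1/\sqrt n$ in the last factor of \eqref{eq:eps}. No relation between the sample sizes, the number of agents and the effective dimension is required.

\begin{remark}[Two implicit conventions]\label{rem:conventions}
The statement in \citet{flb} asks only for a bounded kernel and for lower bounds on $C_Q$ and $C_P$. Its proof uses a constant diagonal, through Lemma~F.2 there, and its constant has to be understood as depending on $K$. Theorem~\ref{thm:main} makes both points explicit. Appendix~\ref{app:examples} shows that the original bound is false if either is dropped. Proposition~\ref{prop:oracle} holds for every bounded kernel.
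\end{remark}

\subsection{From the MMD to the Excess Risk}

For a loss $\ell_\theta$, let $\cR_1(\theta)$ and $\wh\cR_\omega(\theta)$ be its means under $\PP_1$ and $\wh\PP(\omega)$.

\begin{corollary}[\citealp{flb}, Corollary~4.6]\label{cor:risk}
Suppose that $\ell_\theta=c_\theta+h_\theta$ with $c_\theta\in\R$ and $\|h_\theta\|_\cH\le R_\Theta$ for all $\theta\in\Theta$. If $\wh\theta$ minimizes $\wh\cR_{\wh\omega}$ for some random weights $\wh\omega\in\Spx$, then
\[
\E\cR_1(\wh\theta)-\inf_{\theta\in\Theta}\cR_1(\theta)\le2R_\Theta\,\E\,\MMD(\wh\PP(\wh\omega),\PP_1).
\]
For the weights of Theorem~\ref{thm:main}, this is at most $2R_\Theta$ times the square root of the bound \eqref{eq:main}.
\end{corollary}

\section{Federated Algorithm with Random Features}

Let $\kappa$ be a continuous translation-invariant kernel on $\R^d$, bounded by $1$. Random Fourier features \citep{rr} represent it as
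\[
\kappa(z,z')=\E_\gamma[f_\gamma(z)f_\gamma(z')],\qquad f_\gamma(z)=\sqrt{2\kappa(0,0)}\cos(\ip wz+\beta),
\]
where $\gamma=(w,\beta)$, $w$ follows the normalized spectral measure of $\kappa$, and $\beta$ is independent and uniform on $[0,2\pi]$. In the federated method of \citet[Algorithm~2]{flb}, the agents share i.i.d.\ draws $\Gamma=(\gamma_1,\dots,\gamma_D)$, independent of the data. They embed their points by the normalized map $z\mapsto D^{-1/2}(f_{\gamma_s}(z))_{s=1}^D$ and send the empirical means to agent~$1$. That agent minimizes \eqref{eq:F} in $\R^D$ with $M=\sqrt2$, and obtains weights $\wh\omega^\Gamma$.

\begin{theorem}\label{thm:rff}
Let $C_Q$, $C_P$ and $K$ be as in Theorem~\ref{thm:main}. For every set $V$ containing agent~$1$, the MMD associated with $\kappa$ satisfies
\[
\E\big[\MMD^2(\wh\PP(\wh\omega^\Gamma),\PP_1)\big]\le\Big[\Delta_V^2+\frac{\tr\Sigma_1+2\Delta_V}{n_V}\Big]+80K\varepsilon_V+26\sqrt{\frac{\log B}{D}} .
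\]
\end{theorem}

With Corollary~\ref{cor:risk}, this gives Theorem~5.2 of \citet{flb}, without the term $\sqrt{d_1^e/D}$ in its remainder. The random kernel need not have a constant diagonal. This causes no difficulty, because we choose the comparison weights using $\kappa$ itself.

\section{Conclusion}

The adaptivity of Q-aggregation for KMEs follows from three facts. The criterion differs from the loss by an affine function of the weights, the penalty comes from a norm, and either local training or pooling already attains the bias-variance bound. We have not optimized the constants. In particular, the threshold $128u_0$ is far above the values used in the experiments of \citet{flb}, and finding the smallest admissible penalty is left open.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

Multiplying the data and $M$ by $c>0$ multiplies $F$ and both sides of \eqref{eq:oracle} by $c^2$, so we take $M=1$. Put $Y_i:=\Phi_i^{(1)}-\mu_1$. These vectors are i.i.d.\ and centered, their norm is at most $2$, and their average is $a_1$. We need two facts about the target sample.

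\begin{lemma}[Empirical Bernstein bound]\label{lem:tail}
For each fixed $v\in\cH$, we have $2\ip{v}{a_1}\le N(v)$ with probability at least $1-ne^{-2u_0}$.
\end{lemma}

\begin{proof}
We may take $\|v\|=1$. Let $u=2u_0$, $y_i=\ip{v}{Y_i}\in[-2,2]$, $S=\sum_iy_i$ and
\[
W=\sum_iy_i^2-\frac{S^2}{n}=(n-1)\ip{v}{\wh\Sigma_1v}\le\sum_i\ip{v}{\Phi_i^{(1)}}^2\le n .
\]
Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, independence gives $\E\exp(S/j-\sum_iy_i^2/j^2)\le1$ for $j\ge4$. By Markov's inequality, with probability at least $1-ne^{-u}$, all $j\in\{4,\dots,n+3\}$ satisfy
\[
S\le uj+\frac{W+S^2/n}{j}\le uj+\frac Wj+\frac{|S|}2 ,
\]
where we used $|S|\le2n$. The integer $j=4+\lfloor\sqrt{W/u}\rfloor$ is in this range, and yields $S\le4\sqrt{uW}+8u$. Hence
\[
2\ip{v}{a_1}=\frac{2S}n\le8\sqrt{\frac un}\,\ip{v}{\wh\Sigma_1v}^{1/2}+\frac{16u}n\le N(v).\qedhere
\]
\end{proof}

\begin{lemma}[Second moments]\label{lem:moments}
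The variable $U:=\|a_1\|^2-\tr\wh\Sigma_1/n$ is centered and satisfies $2\E|U|\le\rho r_1$. Moreover, $\E N(a_k)\le\rho r_k$ for every $k\ge1$.
\end{lemma}

\begin{proof}
Let $G_{ij}=\ip{Y_i}{Y_j}$. Then $\E G_{11}^2\le4T$ and $\E G_{12}^2=\E\ip{Y_1}{\Sigma_1Y_1}\le\lambda T$. The variables $G_{11}$ and $(G_{ij})_{i<j}$ are orthogonal in $L^2$, because in a product of two of them some $Y_j$ occurs exactly once.

Expanding the squares shows that $U$ is the average of the $\binom n2$ centered variables $(G_{ij})_{i<j}$. Thus $\E U^2\le\lambda T/\binom n2\le4\lambda r_1^2/n$, which proves the first claim since $C_Q\ge4$.

For $k\ge2$, independence gives $\E\ip{a_k}{\wh\Sigma_1a_k}=\E\ip{a_k}{\Sigma_1a_k}\le\lambda r_k^2$. For $k=1$, the bound $(n-1)\ip{v}{\wh\Sigma_1v}\le\sum_i\ip{v}{Y_i}^2$ and symmetry give
\[
\E\ip{a_1}{\wh\Sigma_1a_1}\le\frac{\E\big(\sum_jG_{1j}\big)^2}{n(n-1)}\le\frac{4T+(n-1)\lambda T}{n(n-1)}\le\Big(\lambda+\frac8n\Big)r_1^2 .
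\]
In both cases, Cauchy--Schwarz gives $\E\ip{a_k}{\wh\Sigma_1a_k}^{1/2}\le(\sqrt\lambda+3/\sqrt n)r_k$ and $\E\|a_k\|\le r_k$. Inserting these in \eqref{eq:N} proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Expanding the square in \eqref{eq:F} gives $F(\omega)=L(\omega)+\|a_1\|^2+\sum_k\omega_kx_k$ on $\Spx$, where
\[
x_1=-2U,\qquad x_k=N(a_k-a_1)-2\ip{a_k}{a_1}\quad(k\ge2).
\]
From $F(\wh\omega)\le F(\omega)$ we get
\begin{equation}\label{eq:basic}
L(\wh\omega)\le L(\omega)+\sum_k\omega_kx_k+\max_k(-x_k).
\end{equation}
We take the expectation of the last two terms.

For the sum, $\E x_1=0$, and $\E\ip{a_k}{a_1}=0$ for $k\ge2$ by independence. The triangle inequality and Lemma~\ref{lem:moments} then give $\E x_k\le\rho(r_k+r_1)$. So the sum has mean at most $\rho(r_1+\sum_{k\ge2}\omega_kr_k)$.

For the maximum, let $A$ be the event that $2\ip{a_k}{a_1}>N(a_k)$ for some $k\ge2$. Lemma~\ref{lem:tail}, applied conditionally on each $a_k$, shows that $A$ has probability at most $Bne^{-2u_0}=(Bn)^{-3}$. Outside $A$, for every $k\ge2$,
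\[
-x_k\le N(a_k)-N(a_k-a_1)\le N(a_1).
\]
On $A$ we still have $-x_k\le2\|a_k\|\|a_1\|\le8$. Therefore
\[
\max_k(-x_k)\le2|U|+N(a_1)+8\cdot\mathbf 1_A .
\]
By Lemma~\ref{lem:moments} and $B\ge2$, this has mean at most $2\rho r_1+n^{-3}$. Adding the two bounds in \eqref{eq:basic} gives \eqref{eq:oracle}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\sigma:=\sqrt T+1/\sqrt n$, and note that $r_1\le q_V\sigma$. We claim that some deterministic $\omega\in\Spx$ satisfies
\begin{equation}\label{eq:comparator}
\E L(\omega)\le\Delta_V^2+\frac{T+2\Delta_V}{n_V}\qquad\text{and}\qquad b(\omega)\le5q_V\sigma .
\end{equation}

\noindent\textbf{Local training.} If $\Delta_V\ge r_1$, take $\omega=(1,0,\dots,0)$. Then $\E L(\omega)=r_1^2\le\Delta_V^2$ and $b(\omega)=3r_1$.

\medskip
\noindent\textbf{Pooling.} If $\Delta_V<r_1$, take $\omega_k=n_k/n_V$ for $k\in V$ and $\omega_k=0$ otherwise. The diagonal of $\kappa$ is constant, so $\tr\Sigma_k=\kappa(z,z)-\|\mu_k\|^2$. As all KMEs have norm at most $1$, for $k\in V$,
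\begin{equation}\label{eq:trace}
\tr\Sigma_k=T+\|\mu_1\|^2-\|\mu_k\|^2\le T+2\Delta_V\le T+2\sqrt{T/n}\le\sigma^2 .
\end{equation}
The first half of \eqref{eq:comparator} now follows from
\[
\E L(\omega)=\Big\|\sum_{k\in V}\omega_k(\mu_k-\mu_1)\Big\|^2+\sum_{k\in V}\frac{n_k\tr\Sigma_k}{n_V^2}.
\]
Also $r_k\le r_1+\sigma/\sqrt{n_k}$ for $k\in V$, so Cauchy--Schwarz gives the second half:
\[
b(\omega)\le4r_1+\frac{\sigma}{n_V}\sum_{k\in V\setminus\{1\}}\sqrt{n_k}\le4r_1+\sigma\sqrt{\frac{|V|-1}{n_V}}\le5q_V\sigma .
\]

\noindent\textbf{Conclusion.} We have $C_Q,C_P\le Ku_0$ and $\lambda\le T\le1$, hence
\begin{equation}\label{eq:remainder}
\rho\,b(\omega)\le\frac{5Ku_0q_V}{\sqrt n}\Big(\sqrt\lambda+\frac4{\sqrt n}\Big)\sigma\le\frac{5Ku_0q_V}{\sqrt n}\Big(\sqrt{\lambda T}+\frac9{\sqrt n}\Big)\le50K\varepsilon_V .
\end{equation}
Since $n^{-3}\le\varepsilon_V$, Proposition~\ref{prop:oracle} gives \eqref{eq:main}. \qed

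\subsection{Proof of Corollary~\ref{cor:risk}}

By the reproducing property, $\wh\cR_{\wh\omega}(\theta)-\cR_1(\theta)=\ip{h_\theta}{\sum_k\wh\omega_ka_k}$, whose absolute value is at most $R_\Theta L(\wh\omega)^{1/2}$. Apply this at $\wh\theta$ and at any $\theta$, and use $\wh\cR_{\wh\omega}(\wh\theta)\le\wh\cR_{\wh\omega}(\theta)$. This gives $\cR_1(\wh\theta)-\cR_1(\theta)\le2R_\Theta L(\wh\omega)^{1/2}$. Taking expectations proves the first claim, and Cauchy--Schwarz gives the second. \qed

\subsection{Proof of Theorem~\ref{thm:rff}}

A superscript $\Gamma$ marks quantities computed with the kernel $\kappa^\Gamma(z,z')=D^{-1}\sum_sf_{\gamma_s}(z)f_{\gamma_s}(z')$. At each pair of points, it has mean $\kappa(z,z')$ and variance at most $4/D$. Let $\omega$ be the weights in \eqref{eq:comparator}, chosen for $\kappa$. Squared distances between embeddings are linear in the kernel, so
\begin{equation}\label{eq:unbiased}
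\E L^\Gamma(\omega)=\E L(\omega),\qquad\E_\Gamma(r_k^\Gamma)^2=r_k^2 .
\end{equation}

\noindent\textbf{Operator norm.} Let $Z,Z'\sim\PP_1$ be independent, and let $g$ range over the centered functions in the unit ball of $L^2(\PP_1)$. Then
\[
\lambda=\sup_{\|h\|_\cH\le1}\operatorname{Var}h(Z)=\sup_g\sup_{\|h\|_\cH\le1}\big(\E[g(Z)h(Z)]\big)^2=\sup_g\E[g(Z)g(Z')\kappa(Z,Z')].
\]
The same formula holds for $\kappa^\Gamma$. Thus $\lambda^\Gamma\le\lambda+\|\kappa^\Gamma-\kappa\|_{L^2(\PP_1\otimes\PP_1)}$, and $\E\lambda^\Gamma\le\lambda+2/\sqrt D$. With $\rho$ defined for $M=1$ and $\rho^\Gamma$ for $M=\sqrt2$, it follows that
\[
\big(\E(\rho^\Gamma)^2\big)^{1/2}\le\sqrt2\,\big(\rho+C_Qn^{-1/2}D^{-1/4}\big).
\]

\noindent\textbf{Loss in $\R^D$.} Apply Proposition~\ref{prop:oracle} conditionally on $\Gamma$, and integrate using \eqref{eq:unbiased} and Cauchy--Schwarz:
\begin{align*}
\E L^\Gamma(\wh\omega^\Gamma)-\E L(\omega)
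&\le\sqrt2\,\big(\rho+C_Qn^{-1/2}D^{-1/4}\big)b(\omega)+2n^{-3}\\
&\le71K\varepsilon_V+8\Big(\frac{C_Q^2q_V^2}{n}+\frac1{\sqrt D}\Big)+2\varepsilon_V
\le80K\varepsilon_V+\frac8{\sqrt D}.
\end{align*}
The second inequality uses \eqref{eq:remainder}, $b(\omega)\le10q_V$ and $2xy\le x^2+y^2$. The third uses $q_V\le1$, which gives $C_Q^2q_V^2/n\le Ku_0q_V/n\le K\varepsilon_V$.

\medskip
\noindent\textbf{Back to $\cH$.} We use Hoeffding's maximal inequality \citep[Lemma~2.2 and Section~2.5]{blm}: if each of $X_1,\dots,X_m$ is an average of $D$ independent variables in $[-c,c]$, then $\E\max_j(\E X_j-X_j)\le c\sqrt{2\log(m)/D}$. Given the data, $\ip{a_k^\Gamma}{a_l^\Gamma}$ is such an average, with $c=8$ and mean $\ip{a_k}{a_l}$. The products $\wh\omega^\Gamma_k\wh\omega^\Gamma_l$ are nonnegative and sum to one, so
\[
\E\big[L(\wh\omega^\Gamma)-L^\Gamma(\wh\omega^\Gamma)\big]\le\E\max_{k,l}\big(\ip{a_k}{a_l}-\ip{a_k^\Gamma}{a_l^\Gamma}\big)\le16\sqrt{\frac{\log B}D}.
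\]
We conclude by adding the last two displays and using \eqref{eq:comparator} and $8\le10\sqrt{\log B}$. \qed

\section{Necessity of the conventions in Remark~\ref{rem:conventions}}\label{app:examples}

In both examples, $B=2$, $V=\{1,2\}$, $n_1=n_2=n$, the kernel is the scalar product of $\R^n$, and $\PP_2$ is uniform on the unit sphere. The distribution $\PP_1$ is uniform on a sphere centered at the origin, so $\Delta_V=0$ and $d_1^e=n$. With an absolute constant, the bound of \citet[Theorem~4.4]{flb} then reads $T/(2n)+O(n^{-3/2}\log^2n)$.

\begin{example}[The constant depends on the penalty]
Work on the unit sphere with $\PP_1=\PP_2$, so that $T=1$. The inequality $F(\wh\omega)\le F((1,0))$ gives $C_P\wh\omega_2\|\wh\mu_2-\wh\mu_1\|\le2\tr\wh\Sigma_1\le4$. The aggregate is therefore within $4/C_P$ of $\wh\mu_1$, and its risk tends to $1/n$ as $C_P\to\infty$. For large $n$ this exceeds the bound.
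\end{example}

\begin{example}[A bounded kernel is not enough]
Work on the unit ball with $\PP_1$ uniform on the sphere of radius $1/2$. Then $T=1/4$, and the bound is $(1/8+o(1))/n$. The Gram matrix of $\sqrt n\,a_1$ and $\sqrt n\,a_2$ has mean $\operatorname{diag}(1/4,1)$, and its entries have variance at most $2/n$. Hence
\[
n\,\E\min_{\omega\in\mathcal S_2}L(\omega)\longrightarrow\min_{\omega\in\mathcal S_2}\Big(\frac{\omega_1^2}4+\omega_2^2\Big)=\frac15>\frac18 ,
\]
so for large $n$ no choice of weights satisfies the bound.
\end{example}

\end{document}
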